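# Dense Orbits of a Double Projection-type Method for Unsolvable Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double projection method of Kanzow and Shehu converges strongly provided that the underlying monotone variational inequality is solvable. We show that, without solvability, its iterates can be dense in the feasible set. The example exists on every separable, infinite-dimensional, proper closed affine subspace $C$ of a Hilbert space, for every constant relaxation parameter in $(0,1)$ and every admissible choice of the other parameters. Its operator is defined and monotone on $C$, is Lipschitz continuous on bounded sets, and has a globally Lipschitz component parallel to $C$. If the affine set is finite-dimensional, then, for operators of this kind, unsolvability forces the iterates to tend to infinity.

## 1 Introduction

Let $C$ be a nonempty, closed, convex subset of a real Hilbert space $H$, and let $A:C\to H$ be monotone. The problem VI$(A,C)$ asks for a point $x\in C$ with

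$$\langle Ax,y-x\rangle\ge 0\quad\forall y\in C. \tag{1}$$

We write SOL for its solution set.

Kanzow and Shehu [12] combined Halpern's anchoring [9] with a line search of the type used by Iusem and Svaiter [11]. Their method converges strongly to the solution nearest to the starting point if $A$ is uniformly continuous on bounded sets and SOL is nonempty. The last hypothesis is often hard to check in advance, so one would like to know what remains of the theorem without it.

For several related methods, the answer is a dichotomy: either a solution exists and the method converges, or the iterates tend to infinity in norm. This holds for the powers of an averaged nonexpansive mapping (Baillon, Bruck and Reich [2]) and for the Tikhonov path [4]. It also holds for Haugazeau-type methods that do not terminate (Solodov and Svaiter [15], Bauschke and Combettes [3]). A recent finite-dimensional instance is [5, Thm. 4.6]. For all these methods, one bounded subsequence certifies solvability.

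The closest negative result known to us is Edelstein's affine isometry of $\ell^2$, which has no fixed point but has a recurrent orbit [8]. Its powers, however, do not form a convergent method for solvable problems. Moreover, an isometry of an infinite-dimensional Hilbert space cannot have a dense orbit [7].

We show that the dichotomy fails for the method from [12] in the strongest possible way. Let $C\ne H$ be a separable, infinite-dimensional, closed affine subspace, and let the relaxation parameter be constant. Theorem 4.4 provides a monotone operator on $C$, Lipschitz continuous on bounded sets, such that **SOL is empty and every point of $C$ is a strong cluster point of the iterates**. All other hypotheses of [12] hold, the line search never backtracks, and the standard anchoring sequence $\alpha_n=1/(n+1)$ is allowed. Thus, in infinite dimensions, not even a norm convergent subsequence certifies solvability. Theorem 5.2 shows that infinite dimension is necessary within the class of problems to which the example belongs.

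The construction combines three effects.

- The component of $A$ normal to $C$ can shorten the step so much that only the anchoring acts.
- A small constant drift can hide an instability from the line search. The iterates then grow, like a random walk, in directions orthogonal to the drift.
- After an anchoring phase, this slow motion can be converted into a fast one that ends in a prescribed direction.

Successive stages are joined by parallel sums [14], in an approximation scheme in the spirit of Anosov and Katok [1].

Section 2 collects some tools. Section 3 recalls the method and studies it on affine sets. The example is constructed in Section 4, and Section 5 shows its limits. Section 6 lists the remaining questions.

## 2 Preliminaries

All spaces are real Hilbert spaces, and $\mathbb B_\rho$ is the closed ball of radius $\rho$ around the origin. The following facts are standard; see [4], [6, Ch. II] and [10].

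**Lemma 2.1.**

*(a) A maximal monotone operator that is strongly monotone with modulus $\kappa$ has a single-valued, everywhere defined, $1/\kappa$-Lipschitz inverse.*

*(b) A continuous, everywhere defined monotone mapping is maximal monotone. The sum of two maximal monotone operators is maximal monotone if one of them has full domain.*

*(c) A monotone set of pairs $(u,x)$ with $x\in\mathbb B_\rho$ lies in the graph of a maximal monotone operator with full domain and range in $\mathbb B_\rho$.*

*(d) In finite dimensions, a maximal monotone operator with full domain is bounded on bounded sets.*

*(e) If $A$ is continuous and monotone and $C$ is bounded, then (1) has a solution.*

**Definition 2.2.** A curve $\Gamma$ is *regular* if its derivative is bounded and Lipschitz continuous. A regular curve is *contracting* if $\langle\dot\Gamma(\tau)-\dot\Gamma(\tau'),\Gamma(\tau)-\Gamma(\tau')\rangle\le0$ for all $\tau,\tau'$.

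We need two contracting curves. Fix a smooth function $\varphi\ge0$ with support in $[0,1]$ and unit norm in $L^2:=L^2(\mathbb R)$. Put

$$k(\tau):=\varphi(\cdot-\tau),\qquad \psi(\tau):=\langle k(\tau),k(0)\rangle .$$

The function $\psi$ is smooth and even, takes values in $[0,1]$, and vanishes for $|\tau|\ge1$. Moreover, $\psi''(0)<0$ and $\psi(\tau)<1$ for $\tau\neq0$. Hence there is $\omega\in(0,\frac12]$ with $\psi(\tau)\le\cos(\omega\tau)$ for $|\tau|\le2$. For $\tau\le0$, define

$$\theta(\tau):=\cos\big(\omega\max\{\tau+2,0\}\big),\qquad h(\tau):=\theta(\tau)k(\tau).$$

Note that $\frac12\le\theta\le1$. Set $\theta_0:=\theta(0)$ and $c_0:=\omega\sin\omega$.

**Lemma 2.3.** *The curve $h$ is contracting, and $\langle\dot h,h\rangle\le-c_0|\langle h,k(0)\rangle|$.*

*Proof.* Let $a:=\omega\max\{\tau+2,0\}$, and define $a'$ in the same way from $\tau'$. Since $\langle k(\tau),k(\tau')\rangle=\psi(\tau-\tau')$, we have

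$$\langle\dot h(\tau)-\dot h(\tau'),h(\tau)-h(\tau')\rangle=-\omega\sin(a+a')\big[\cos(a-a')-\psi(\tau-\tau')\big].$$

This is nonpositive because $|a-a'|\le\omega\min\{|\tau-\tau'|,2\}$.

Furthermore, $\langle\dot h,h\rangle=-\omega\theta\sin a$ and $\langle h,k(0)\rangle=\theta\psi$. The latter vanishes for $\tau\le-1$, and $a\in[\omega,1]$ for $\tau\ge-1$. This gives the second claim. $\square$

The second curve starts at a unit vector $e'$ and moves slowly in the direction $e'$. It nevertheless ends on an orthogonal axis with a large inward speed.

**Lemma 2.4.** *For all $\mu,M>0$, there are a separable space, orthonormal vectors $e',e$ in it, and a contracting curve $\Gamma$ on an interval $[0,T]$ with the following properties: $0<\|\Gamma\|\le1$, $\Gamma(0)=e'$, the point $\Gamma(T)$ is a positive multiple of $e$, and*

$$|\langle\dot\Gamma,e'\rangle|\le\mu,\qquad \langle\dot\Gamma,\Gamma\rangle\le-M|\langle\Gamma,e\rangle| .$$

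*Proof.* Let $T:=2/\mu$, $\varrho\in(0,1)$ and $\Omega:=M/(c_0\varrho)$. In $\mathbb R\oplus L^2$, put

$$\Gamma(\tau):=\Big((1-\tau/T)\sqrt{1-\varrho^2},\ \varrho\,h(\Omega(\tau-T))\Big),\qquad e':=\Gamma(0),\qquad e:=(0,k(0)).$$

For small $\varrho$, we have $\Omega T\ge2$, so $e'$ and $e$ are orthonormal. By Lemma 2.3, $\Gamma$ is contracting and $\langle\dot\Gamma,\Gamma\rangle\le-c_0\varrho\Omega|\langle\Gamma,e\rangle|$. Finally,

$$|\langle\dot\Gamma,e'\rangle|\le1/T+\varrho^2\Omega\sup\|\dot h\|,$$

which is at most $\mu$ for small $\varrho$. $\square$

## 3 The Projection-type Method on Affine Sets

We first recall the setting of [12]. Let $r(x):=x-P_C(x-Ax)$.

**Assumption 3.1.** The sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sup\beta_n<1$ and $\alpha_n/\beta_n\to0$.

**Algorithm 3.2.** Fix $\gamma,\sigma\in(0,1)$, $s>0$ and $x_1\in C$. For $n=1,2,\dots$:

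(S.1) Put $w_n:=(1-\alpha_n)x_n+\alpha_nx_1$, and stop if $r(w_n)=0$.

(S.2) Put $y_n:=w_n-\eta_nr(w_n)$, where $\eta_n$ is the largest of $s,s\gamma,s\gamma^2,\dots$ for which $\langle Ay_n,r(w_n)\rangle\ge\frac\sigma2\|r(w_n)\|^2$.

(S.3) Put $\lambda_n:=\langle Ay_n,w_n-y_n\rangle/\|Ay_n\|^2$ and $x_{n+1}:=(1-\beta_n)w_n+\beta_nP_C(w_n-\lambda_nAy_n)$.

The trial points are feasible if $s\le1$ or if $C$ is affine. Theorem 4.3 of [12] states that an infinite sequence $\{x_n\}$ converges strongly to $P_{\rm SOL}x_1$ if Assumption 3.1 holds, $A$ is monotone and uniformly continuous on bounded subsets of $C$, and ${\rm SOL}\ne\emptyset$.

Until the end of Section 4, we let $\beta_n\equiv\beta\in(0,1)$, suppose that Assumption 3.1 holds, and fix

$$t:=\beta/100 .$$

We also let $C\ne H$ be a separable, infinite-dimensional, closed affine subspace. After a translation, $x_1=0$ and $C$ is a linear subspace.

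**Definition 3.3.** Let $\kappa\in(0,1]$. A mapping $U:E\to E$ on a space $E$ is *$\kappa$-admissible* if, for all $x,x'\in E$ with $u=Ux$ and $u'=Ux'$,

$$\langle u-u',x-x'\rangle\ge\max\big\{\kappa\|u-u'\|^2,\ 6\|u-u'\|^2-\|u\|^2\big\}. \tag{2}$$

Such a mapping is monotone and $1/\kappa$-Lipschitz. Inequality (2) is preserved by direct sums, by pointwise limits, and by adding a monotone operator to $U^{-1}$. It holds for every affine map $x\mapsto\lambda(x-x_0)$ with $0<\lambda\le\frac18$.

Applying the second bound in (2) to the pairs $(0,w)$ and $(w,y)$, where $y:=w-Uw$, gives

$$\|Uw\|\le\tfrac16\|w\|+2\|U0\|,\qquad \|Uy-Uw\|\le\tfrac12\|Uw\|. \tag{3}$$

In particular,

$$\langle Uy,Uw\rangle\ge\tfrac12\|Uw\|^2,\qquad \tfrac12\|Uw\|\le\|Uy\|\le\tfrac32\|Uw\|. \tag{4}$$

Let $U:C\to C$ be admissible, let $\Phi:C\to(0,\infty)$ be continuous, and let $\mathbf n\perp C$ be a unit vector. Define

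$$Ax:=\tfrac1s\big(Ux+\Phi(x)\mathbf n\big),\qquad x\in C. \tag{5}$$

Then $A$ is monotone on $C$, $r=U/s$, and SOL is the zero set of $U$. By (4), the line search accepts $\eta_n=s$. Algorithm 3.2 therefore becomes

$$w_1=0,\qquad y_n=w_n-Uw_n,\qquad w_{n+1}=(1-\alpha_{n+1})(w_n-t_nUy_n), \tag{6}$$

with $t_n=t_\Phi(w_n)$, where

$$t_\Phi(w):=\frac{\beta\langle Uy,Uw\rangle}{\|Uy\|^2+\Phi(y)^2}\in[0,2],\qquad y=w-Uw .$$

We call this sequence the *orbit of $(U,\Phi)$*. We use the same term when $U$ acts on a closed subspace of $C$, and we continue the orbit even if $Uw_n=0$.

Suppose that $Uw\neq0$. By (4), every number in $(0,t]$ equals $t_\Phi(w)$ for a suitable positive value of $\Phi(y)$. This is how we will control the stepsize.

**Remark 3.4.** Finite pieces of (6) are stable. Let $U$ and $V$ be $\kappa$-admissible, with $V$ acting on a possibly larger subspace of $C$. If $\|Vx'-Ux'\|\le\delta$, then $\|Vx-Ux'\|\le\delta+\|x-x'\|/\kappa$ for every $x$. Since $\Phi$ is continuous and positive, finitely many steps change arbitrarily little if the initial point, the numbers $\alpha_n$, and the values of the operator at the points used are changed sufficiently little. $\Diamond$

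**Lemma 3.5.** *Let $E\subseteq C$ be a closed subspace, let $U:E\to E$ be admissible with a zero $z$, and let $\Phi$ be bounded.*

*(a) The orbit of $(U,\Phi)$ is bounded, and $\liminf\|Uw_n\|=0$.*

*(b) Let $\dim E<\infty$ and $F(w):=w-t_\Phi(w)U(w-Uw)$. If $Uq\ne0$, there are points $p_0=q,p_1,p_2,\dots$ in $E$ with $F(p_{j+1})=p_j$ and $\|p_j\|\to\infty$.*

*Proof.* Monotonicity gives $\langle Uy,w-z\rangle\ge\langle Uy,Uw\rangle$. Hence, if $t'\ge0$ and $t'\|Uy\|^2\le\langle Uy,Uw\rangle$, then

$$\|w-t'Uy-z\|^2\le\|w-z\|^2-t'\langle Uy,Uw\rangle. \tag{7}$$

This applies to $t'=t$ and to $t'=t_\Phi(w)$. In the second case, (4) gives

$$t'\langle Uy,Uw\rangle\ge\frac{\beta\|Uw\|^4}{9\|Uw\|^2+4\sup\Phi^2}. \tag{8}$$

(a) By (7) and convexity, $\|w_n-z\|\le\|z\|$ and

$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2+\alpha_{n+1}\|z\|^2-t_n\langle Uy_n,Uw_n\rangle .$$

Since $\alpha_n\to0$, (8) excludes $\liminf\|Uw_n\|>0$.

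(b) The map $F$ is continuous, and $\|F(w)-w\|\le\|Uw\|\le\frac16\|w\|+2\|U0\|$. By Brouwer's theorem, $F$ is onto, so the points $p_j$ exist. By (7), their distance to each zero of $U$ is nondecreasing.

Suppose that they are bounded. Then (7) and (8) give $Up_j\to0$, so some zero $z'$ is a cluster point. Since $\|p_j-z'\|$ is nondecreasing, we get $q=z'$, a contradiction. Thus $\|p_j-z\|$ increases to infinity. $\square$

For an admissible $V$, let

$$G_V(w):=w-tV(w-Vw).$$

The next lemma compares the powers of $G_V$ with a large copy of a curve. It plays the role of Kobayashi's estimate [13] for proximal sequences.

**Lemma 3.6.** *Let $\Gamma$ be a regular curve on $[0,T]$, let $a\ge1$, and let $K,\Delta\ge0$. Suppose that*

$$\langle Vx+\dot\Gamma(\tau),x-a\Gamma(\tau)\rangle\ge-K\|Vx+\dot\Gamma(\tau)\|-\Delta\quad\text{for all }x,\tau. \tag{9}$$

*Then, for every $w$ and every $n\le n_*:=\lfloor aT/t\rfloor$,*

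$$\|G_V^nw-a\Gamma(nt/a)\|\le\|w-a\Gamma(0)\|+\sqrt{2aT\Delta}+K'\sqrt a .$$

*The same bound holds for $\|G_V^{n_*}w-a\Gamma(T)\|$. The constant $K'$ depends only on $t$, $K$, $T$, and the supremum and Lipschitz constant of $\dot\Gamma$.*

By monotonicity, (9) holds with $\Delta=0$ if $V^{-1}(-\dot\Gamma(\tau))$ contains a point within distance $K$ of $a\Gamma(\tau)$ for every $\tau$.

*Proof.* Write $w_n:=G_V^nw$, $z_n:=a\Gamma(nt/a)$, $u:=-\dot\Gamma(nt/a)$, $b:=Vw_n$ and $d:=V(w_n-b)$. By (9) at $x=w_n-b$ and by (4),

$$\langle d-u,w_n-z_n\rangle\ge-K\|d-u\|-\Delta+\tfrac12\|b\|^2-\|u\|\|b\| .$$

Since $\|d-u\|\le\frac32\|b\|+\|u\|$ and $t\le\frac1{100}$, the quadratic term in $\|b\|$ absorbs the other terms involving $b$. We obtain

$$\|w_{n+1}-(z_n-tu)\|^2\le\|w_n-z_n\|^2+2t\Delta+K_1 .$$

Also, $\|z_{n+1}-(z_n-tu)\|\le K_2/a$. Here $K_1,K_2$ depend only on the quantities listed. Induction yields

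$$\|w_n-z_n\|\le\big(\|w_0-z_0\|^2+n(2t\Delta+K_1)\big)^{1/2}+nK_2/a .$$

The claims follow from $n\le aT/t$ and $\|z_{n_*}-a\Gamma(T)\|\le t\sup\|\dot\Gamma\|$. $\square$

## 4 Divergence Analysis

We begin with the instability. The following lemma describes $N$ steps that gain distance of order $\sqrt N$ and then join a large copy of the curve $h$. All these data are consistent with monotonicity. Let $Y:=\ell^2\otimes L^2$.

**Lemma 4.1.** *There are constants $\kappa,\zeta\in(0,1]$ and $K_0\ge1$ with the following property. For every $N\ge1$, there are a linear isometry $J:L^2\to Y$, vectors $\xi_0,\dots,\xi_N\in Y$, and vectors $b_n,d_n\in Y$ for $0\le n<N$ such that:*

*(a) $\xi_{n+1}=\xi_n-td_n$, and $b_n,d_n$ are orthogonal to $Jk(0)$;*

*(b) the vectors $\xi_0$, $b_n$, $d_n$ and $\xi_N-t\sqrt N\,Jh(-3)$ have norm at most $K_0$;*

*(c) the following pairs (value, position) form a monotone set:*

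$$(b_n,\ \xi_n-\kappa b_n),\qquad (d_n,\ \xi_n-b_n-\kappa d_n)\qquad(0\le n<N),$$

$$\big(-\zeta J\dot h(\tau),\ t\sqrt N\,Jh(\tau)\big)\quad(-3\le\tau\le0),\qquad \big(\nu Jk(0),\ 0\big)\quad(|\nu|\le c_0\zeta).$$

*Proof.* Constants in $O(\cdot)$ are independent of $n$, $N$ and $\zeta\in(0,1]$.

*Step 1: Definition of the vectors.* Let $g_0,g_1,\dots$ be the standard basis of $\ell^2$, and let $g_{-1}:=0$. Put $m_0:=2$, $m_1:=3$, $m_j:=1$ for $j\ge2$, and $m_j:=0$ for $j<0$. Define

$$W_n:=\sum_{j\ge0}m_{n-j}g_j,\qquad v_n:=W_n-W_{n+1}=2g_{n-1}-g_n-2g_{n+1},\qquad W:=\sum_{j=0}^{N-1}g_j .$$

Let $\Omega:=\zeta/\sqrt N$ and $k_n:=k(-3-\Omega(N-n))$. Let $L:=(\Omega/t)\,I\otimes\partial$, where $\partial$ denotes differentiation. All vectors below are finite sums of tensors with smooth, compactly supported second factors, and $L$ is skew on such vectors. Set

$$\xi_n:=tW_n\otimes k_n,\qquad \hat g_n:=g_n\otimes k_n,\qquad \hat v_n:=v_n\otimes k_n,$$

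$$b_n:=L\xi_n+\hat g_n,\qquad d_n:=(\xi_n-\xi_{n+1})/t,\qquad \xi_n':=\xi_n-b_n,\qquad Jf:=N^{-1/2}W\otimes f .$$

Each $k_n$ is supported in $(-\infty,-2]$, which proves (a).

We have $\|W_n\|=O(\sqrt N)$, $\|W_N-W\|=O(1)$ and $\Omega+\Omega^2\sqrt N\le2\zeta/\sqrt N$. Since $\dot k=-\partial k$, Taylor's formula gives

$$L\xi_n=O(\zeta),\qquad Lb_n=O(\zeta/\sqrt N),\qquad d_n=\hat v_n+L\xi_n+O(\zeta/\sqrt N).$$

This proves (b). We choose $K_0$ so that it also bounds all values in (c).

*Step 2: Strict monotonicity for $\kappa=0$.* Call the value minus $L$ applied to the position the *remainder* of a pair. Since $L$ is skew, values may be replaced by remainders in every monotonicity product. The remainder at $\xi_n$ is $\hat g_n$. The remainder at $\xi_n'=\xi_n-\hat g_n+O(\zeta)$ is $\hat v_n+O(\zeta/\sqrt N)$.

Call the positions $x$ of the last two families *late*. Their remainders are $-\Omega\dot\theta(\tau)W\otimes k(\tau)$ and $\nu Jk(0)$, respectively. These are bounded and have nonnegative inner product with $x$. They are orthogonal to every $\xi_n$ and $\xi_n'$, because $\dot\theta(\tau)=0$ for $\tau\le-2$.

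From $0\le\psi\le1$, we obtain

$$\langle\hat g_n,\xi_n\rangle=2t,\qquad 0\le\langle\hat g_n,\xi_l\rangle\le t\,m_{l-n},\qquad 0\le\langle\hat g_n,x\rangle\le t,\qquad |\langle\hat v_n,\xi_l\rangle|,\ |\langle\hat v_n,x\rangle|\le15t .$$

The vectors $\hat g_n$ are orthonormal, $\langle\hat v_n,\hat g_n\rangle=-1$, and $\langle\hat v_n,\hat g_l\rangle+\langle\hat v_l,\hat g_n\rangle=0$ for $n\ne l$.

All positions are $O(\sqrt N)$. Up to errors $O(\zeta)$, the monotonicity products are therefore bounded below as follows.

| Positions | Lower bound |
|---|---|
| $\xi_n,\xi_l$ with $n\ne l$ | $\langle\hat g_n-\hat g_l,\xi_n-\xi_l\rangle\ge4t-3t$ |
| $\xi_n',\xi_l'$ with $n\ne l$ | $\langle\hat v_n-\hat v_l,\xi_n-\xi_l-\hat g_n+\hat g_l\rangle\ge2-60t$ |
| $\xi_n,\xi_l'$ | $\langle\hat g_n-\hat v_l,\xi_n-\xi_l+\hat g_l\rangle\ge1-31t$ |
| $\xi_n$ and late $x$ | $\langle\hat g_n,\xi_n-x\rangle\ge t$ |
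| $\xi_n'$ and late $x$ | $\langle\hat v_n,\xi_n-\hat g_n-x\rangle\ge1-30t$ |

Each bound is at least $t$. Fix $\zeta$ so small that all these products are at least $t/2$.

*Step 3: Choice of $\kappa$.* Subtracting $\kappa b_n$ and $\kappa d_n$ from the positions changes each of these products by at most $4\kappa K_0^2$. We take $\kappa:=t/(8K_0^2)$. Products between two late pairs are nonnegative by Lemma 2.3. This proves (c). $\square$

From now on, *admissible* means $\kappa$-admissible for this $\kappa$. A *word for $V$* is a finite sequence of maps $T_1,\dots,T_m$, each of which is either $G_V$ or multiplication by a number in $(0,1)$. The *path* of a point $x$ is $x,\ T_1x,\ \dots,\ T_m\cdots T_1x$.

The next result is the core of the construction. An operator can be extended, with a small change on a given ball, so that a word leads from its approximate zeros to a prescribed point while staying away from the origin.

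**Proposition 4.2.** *Let $\dim E<\infty$, let $U:E\to E$ be admissible and onto, let $p\in E\setminus\{0\}$, and let $\rho,\delta>0$. Then there are a separable space $E'\supset E$, an admissible mapping $V$ of $E'$ onto $E'$, a vector $u_0\in E'$ with $\|u_0\|\le\delta$, a number $\epsilon'>0$, and a word for $V$ such that:*

*(a) for each $x\in E\cap\mathbb B_\rho$, there is $x'\in E'$ with $\|x'-x\|\le\delta$ and $Vx'=Ux+u_0$;*

*(b) if $\|Vx\|\le\epsilon'$, then the path of $x$ consists of points of norm greater than $\|p\|/2$ and ends within distance $\delta$ of $p$.*

*Proof.* We may assume that $\delta\le\|p\|/4$. Put

$$e:=p/\|p\|,\qquad \epsilon:=\delta/2,\qquad c:=\epsilon/(56K_0),\qquad \mu:=cc_0\zeta .$$

Since $U$ has a zero, (7) shows that the points $G_U^n0$ are bounded. Choose $M>0$ that bounds $\|U\|$ on $E\cap\mathbb B_\rho$, at these points, and at the points $(I-U)G_U^n0$. Let $\Gamma$ and $T$ be given by Lemma 2.4 for $\mu$ and $M$.

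Four further parameters will be chosen in this order: $\vartheta$ small, $N$ large, $\chi$ small, and $R$ large. Write

$$a_1:=ct\sqrt N,\qquad a_2:=\vartheta\theta_0a_1 .$$

*Step 1: Definition of $V$ and proof of (a).* Take the objects of Lemma 4.1. Identify the space of Lemma 2.4 with $Z':=\mathbb Re'\oplus\mathbb Re\oplus Z$, where $e':=Jk(0)\in Y$, $e\in E$, and $Z$ is a new space. Let $\Pi:=\mathbb C$, regarded as a real plane with unit vector $f:=1$. Put

$$E':=E\oplus\Pi\oplus Y\oplus Z,\qquad u_0:=\epsilon f .$$

Let $D$ be the closed ball in $\Pi\oplus Y$ with centre $u_0$ and radius $\epsilon/56$. On $\Pi\oplus Y$, define

$$\Psi(u):=\kappa u+7(u-P_Du).$$

We claim that

$$7\|P_Du-P_Du'\|\le\max\{\|u\|,\|u-u'\|\}.$$

If the maximum is at least $\epsilon/4$, this follows from the diameter of $D$. Otherwise $u,u'\in\mathbb B_{\epsilon/2}$, and $P_D$ is $\frac1{28}$-Lipschitz on this ball. The claim and the monotonicity of $I-P_D$ show that $\Psi^{-1}$ satisfies (2).

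We now introduce four maximal monotone operators on $E'$, each with full domain. Each of them maps values of $V$ to positions.

- $\mathcal N_b:=U^{-1}\oplus\Psi\oplus8I$. By Lemma 2.1(d), it is bounded on bounded sets, uniformly in the four parameters.
- $\mathcal M_1$ acts on $Y$ and has bounded range. It extends the set of pairs $(cu,\,cx-c\xi_0)$, where $(u,x)$ runs through the pairs of Lemma 4.1(c).
- $\mathcal M_2$ acts on $Z'$ and has range in $\mathbb B_{a_2}$. It extends the pairs $(-\dot\Gamma(\tau),a_2\Gamma(\tau))$ for $0\le\tau\le T$ and $(\nu e,0)$ for $|\nu|\le M$. These form a monotone set by Lemma 2.4.
- $\mathcal Q_R(u):=\mathrm iR(u_\Pi/\epsilon-1)\in\Pi$, where $u_\Pi$ is the $\Pi$-component of $u$.

The extensions exist by Lemma 2.1(c). They are carried over to $E'$ by first applying the orthogonal projection onto $Y$ or $Z'$, respectively. Define

$$\mathcal N_0:=\mathcal N_b+\mathcal M_1+\mathcal M_2,\qquad V_R:=(\mathcal N_0+\mathcal Q_R)^{-1},\qquad V_\infty:=(\mathcal N_0+\mathcal Q_\infty)^{-1},$$

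where $\mathcal Q_\infty$ is the normal cone operator of $\{u:u_\Pi=u_0\}$. Its value on this set is $\Pi$. By Lemma 2.1(a),(b), both mappings are everywhere defined and admissible, and $V_R$ is onto. We will take $V:=V_R$.

For $x\in E\cap\mathbb B_\rho$, the set $(\mathcal N_0+\mathcal Q_R)(Ux+u_0)$ contains $x+\kappa u_0-c\xi_0$. This point is within $2\epsilon=\delta$ of $x$, which proves (a).

*Step 2: A word for $V_\infty$ that leads from the ray $\mathbb R_+f$ to $p$.* Let $T_1:=3/(c\zeta)$ and $\ell_1:=\epsilon(T_1+\theta_0T)$. Consider the regular curves

$$\Gamma_1(\tau):=Jh(-3+c\zeta\tau)+(\ell_1-\epsilon\tau)f\quad(0\le\tau\le T_1),$$

$$\Gamma_2(\tau):=\Gamma(\tau)+\epsilon(T-\tau)f\quad(0\le\tau\le T).$$

Up to isometry, they do not depend on $\vartheta$ or $N$. They avoid the origin, $\Gamma_1(T_1)=\theta_0\Gamma_2(0)$, and $\Gamma_2(T)$ is a positive multiple of $e$. In this step, $K$ denotes constants independent of $\vartheta$ and $N$.

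We start at $\ell f$, where $\ell:=a_1\ell_1+Nt\epsilon$, and proceed in three phases.

*First phase.* For $0\le n\le N$,

$$G_{V_\infty}^n(\ell f)=G_U^n0+(\ell-nt\epsilon)f+c(\xi_n-\xi_0). \tag{10}$$

To verify this, write $x:=G_U^n0$ with $n<N$, and consider

$$u:=Ux+u_0+cb_n,\qquad u':=U(x-Ux)+u_0+cd_n .$$

Their components in $\Pi\oplus Y$ lie in $D$, where $\Psi=\kappa I$. Their projections onto $Z'$ have the form $\nu e$ with $|\nu|\le M$, so $0\in\mathcal M_2(u)\cap\mathcal M_2(u')$. The operator $\mathcal Q_\infty$ supplies any $\Pi$-component.

The first two families in Lemma 4.1(c) now show that $V_\infty$ takes the value $u$ at the point $w$ on the right of (10), and the value $u'$ at $w-u$. Hence (10) follows by induction.

All points in (10) have norm at least $a_1\ell_1$. By Lemma 4.1(b), the last one is within $K$ of $a_1\Gamma_1(0)$.

*Second phase.* Let $u:=-\dot\Gamma_1(\tau)$, and put $\mathcal N':=\mathcal N_b+\mathcal M_1+\mathcal Q_\infty$. By the third family in Lemma 4.1(c), the set $\mathcal N'(u)$ contains a point within $K$ of $a_1\Gamma_1(\tau)$.

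Any $x\in E'$ can be written as $x=x'+x''$ with $x'\in\mathcal N'(V_\infty x)$ and $x''\in\mathcal M_2(V_\infty x)$. Monotonicity and $0\in\mathcal M_2(0)$ give

$$\langle V_\infty x-u,x'-a_1\Gamma_1(\tau)\rangle\ge-K\|V_\infty x-u\|,\qquad \langle V_\infty x-u,x''\rangle\ge-a_2\|u\| .$$

Thus (9) holds for $\Gamma_1$ with $a=a_1$ and $\Delta=K\vartheta a_1$. By Lemma 3.6, the next $\lfloor a_1T_1/t\rfloor$ applications of $G_{V_\infty}$ follow $a_1\Gamma_1$ with error at most $Ka_1(\sqrt\vartheta+a_1^{-1/2})$.

*Third phase.* Multiply by $\vartheta$. The result is within $Ka_2(\sqrt\vartheta+a_1^{-1/2})$ of $a_2\Gamma_2(0)$.

Let $u:=-\dot\Gamma_2(\tau)=u_0-\dot\Gamma(\tau)$. Its $Y$-component is $\nu e'$ with $|\nu|\le\mu$. The fourth family in Lemma 4.1(c) therefore gives $-c\xi_0\in\mathcal M_1(u)$. Since also $a_2\Gamma(\tau)\in\mathcal M_2(u)$, condition (9) holds for $\Gamma_2$ with $a=a_2$ and $\Delta=0$.

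Hence the next $\lfloor a_2T/t\rfloor$ applications of $G_{V_\infty}$ follow $a_2\Gamma_2$ with error at most $Ka_2(\sqrt\vartheta+a_2^{-1/2})$. We finish by multiplying by $\|p\|/(a_2\|\Gamma_2(T)\|)$.

Choose first $\vartheta$ small and then $N$ large. Then $a_2\ge1$, the last factor is less than $1$, all points of the path have norm greater than $\|p\|/2$, and the endpoint has distance less than $\delta$ from $p$. The parameters $\vartheta$ and $N$, and hence $\ell$, are now fixed.

*Step 3: The same word works for $V_R$.* Fix $x$, and put $u:=V_\infty x$ and $u_R:=V_Rx$. Then $x\in\mathcal N_0(u)+\pi_\infty$ for some $\pi_\infty\in\Pi$, and $x\in\mathcal N_0(u_R)+\pi_R$ with $\pi_R:=\mathcal Q_R(u_R)$. Since $\pi_R$ is orthogonal to $(u_R)_\Pi-u_0$,

$$\kappa\|u_R-u\|^2\le\langle\pi_\infty,(u_R)_\Pi-u_0\rangle .$$

So $u_R$ is bounded as $R\to\infty$. Then $\pi_R$ is bounded, because $\mathcal N_0$ is bounded on bounded sets. Consequently, $\|(u_R)_\Pi-u_0\|=\epsilon\|\pi_R\|/R\to0$, and $u_R\to u$.

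Thus $V_R\to V_\infty$ pointwise, with a common Lipschitz constant. Hence there is $\delta'>0$ such that, for all large $R$, the conclusions of Step 2 remain true with $V_R$ in place of $V_\infty$ and with any starting point within $\delta'$ of $\ell f$.

*Step 4: From the approximate zeros of $V_R$ to $\ell f$.* Put $\epsilon':=1/R$. If $\|V_Rx\|\le\epsilon'$, the definition of $V_R$ gives $\|x+\mathrm iR\|\le K$, with $K$ independent of $R\ge1$. Consider the circular arc

$$\Gamma_0(\tau):=\mathrm i\big((1-\chi^2)\exp(\mathrm i\epsilon\tau)-1\big)\in\Pi,\qquad 0\le\tau\le T_0:=(2\pi-\chi)/\epsilon .$$

It satisfies

$$\mathcal Q_R(-\dot\Gamma_0)=R\Gamma_0,\qquad \Gamma_0(0)=-\mathrm i\chi^2,\qquad \|\Gamma_0\|\ge\chi^2,\qquad \Gamma_0(T_0)/\chi\to f\ \text{ as }\chi\to0 .$$

Fix $\chi\in(0,1)$ so that $\|\ell\,\Gamma_0(T_0)/\chi-\ell f\|<\delta'/2$.

Multiplication by $\chi^2$ takes $x$ to within $K$ of $R\Gamma_0(0)$. Condition (9) holds for $V_R$ and $\Gamma_0$ with $a=R$, $\Delta=0$, and a constant independent of $R$. So $\lfloor RT_0/t\rfloor$ applications of $G_{V_R}$ follow $R\Gamma_0$ with error $O(\sqrt R)$.

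For large $R$, all these points have norm greater than $\|p\|/2$. Multiplying by $\ell/(R\chi)<1$ then leads to within $\delta'$ of $\ell f$. Appending the word from Step 3 proves (b). $\square$

We next choose $\Phi$ so that the algorithm itself executes this word.

**Proposition 4.3.** *Let $E\subset C$ be a finite-dimensional subspace, let $U:E\to E$ be admissible and onto, and let $\Phi:C\to(0,\infty)$ be bounded and Lipschitz continuous. Let $q\in C$, $\rho,\delta>0$ and $n_0\in\mathbb N$. Then there are $\tilde E,\tilde U,\tilde\Phi$ with the same properties such that $\tilde E\supset E\cup\{q\}$ and:*

*(a) $\|\tilde Ux-Ux\|\le\delta$ on $E\cap\mathbb B_\rho$, and $\tilde\Phi=\Phi$ on $\mathbb B_\rho$;*

*(b) the orbit of $(\tilde U,\tilde\Phi)$ satisfies $\|w_n-q\|<\delta$ for some $n\ge n_0$.*

*Proof.* *Step 1: Preparation.* Enlarge $E$ by at least one dimension so that it contains $q$, and extend $U$ by $I/8$ on the new directions. After moving $q$ slightly and decreasing $\delta$, we may assume that $Uq\ne0$.

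Take the points $p_j$ from Lemma 3.5(b). Fix $j$ such that $p:=p_j$ satisfies

$$\|p\|\ge4(\rho+2\|U0\|+3).$$

Let $\rho'\ge\rho$ be so large that $\mathbb B_{\rho'}$ contains $p_l$ and $p_l-Up_l$ for all $l\le j$.

Apply Proposition 4.2 with $p$, $\rho'$ and a small tolerance $\delta'>0$. Identify $E'$ with a proper closed subspace of $C$ containing $E$. Part (a) of that proposition gives

$$\|Vx-Ux\|\le(1+1/\kappa)\delta'\quad\text{on }E\cap\mathbb B_{\rho'}.$$

We choose $\delta'$ so that this bound is less than $\min\{\delta,1\}$. By Remark 3.4, we can also arrange the following: $j$ steps of (6) for $(V,\Phi)$, begun at a sufficiently late index within $2\delta'$ of $p$, end at distance less than $\delta$ from $q$.

*Step 2: A sequence with some prescribed stepsizes.* By Lemma 3.5(a), the orbit of $(V,\Phi)$ has arbitrarily large indices $m$ with $\|Vw_m\|\le\epsilon'$, and these points are bounded. From such an index on, we imitate the word by prescribing the stepsizes in (6):

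- for a letter $G_V$, take one step with $t_n=t$;
- for multiplication by a factor in $(0,1)$, take $t_n=0$ until the product of the numbers $1-\alpha_{n+1}$ first falls below that factor.

The second rule terminates because $\sum\alpha_n=\infty$. Since $\alpha_n\to0$, the errors relative to the path of $w_m$ tend to zero as $m\to\infty$.

Fix a large $m>n_0$, and replace the zero stepsizes by sufficiently small positive ones. We obtain a finite set $\mathcal I$ of indices with prescribed $t_n\in(0,t]$. For $n\in\mathcal I$, we have $\|w_n\|>\|p\|/3$, and this part of the sequence ends within $2\delta'$ of $p$. By (3) and the choice of $p$,

$$\|y_n\|>\rho+1\qquad(n\in\mathcal I). \tag{11}$$

Finally, take $j$ steps with $t_n=t_\Phi(w_n)$. We arrive at an index $n_1$ with $\|w_{n_1}-q\|<\delta$.

*Step 3: Making the points $y_n$ distinct.* Adjoin to $E'$ one more direction of $C$, and put

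$$\hat V(x,\xi):=\big(Vx,\lambda(\xi-\varepsilon)\big),\qquad 0<\lambda<\tfrac18,\quad\varepsilon>0 .$$

This mapping is admissible and onto. Run (6) for $\hat V$, with the same prescribed stepsizes for $n\in\mathcal I$ and with the rule $t_\Phi$ otherwise. The new coordinate of $w_n$ is $\varepsilon\mu_n$, where

$$\mu_1=0,\qquad \mu_{n+1}=(1-\alpha_{n+1})\big(\mu_n+t_n\lambda(1-\lambda)(1-\mu_n)\big).$$

Since $t_n\le2$, we have $\mu_n\in[0,1)$. In particular, $\hat Vw_n\ne0$.

As $\varepsilon\to0$, the points and stepsizes converge to those of Step 2. For those limiting stepsizes, each $\mu_n$ is a polynomial in $\lambda$. We have $t_1>0$, because $V0\ne0$ by Proposition 4.2(b). A step with $t_n>0$ raises the degree, and a step with $t_n=0$ multiplies a nonzero polynomial by a number in $(0,1)$. So these polynomials are pairwise distinct.

Fix $\lambda$ at which their values for $n\le n_1$ are distinct, and then fix $\varepsilon$ small. The new coordinate of $y_n$ is $\varepsilon((1-\lambda)\mu_n+\lambda)$, so the points $y_1,\dots,y_{n_1}$ are pairwise distinct. The strict inequalities (11) and $\|w_{n_1}-q\|<\delta$ persist.

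*Step 4: Definition of $\tilde\Phi$ and $\tilde U$.* For each $n\in\mathcal I$, choose a ball around $y_n$ of radius less than $1$. Take these balls pairwise disjoint and containing no other $y_l$ with $l\le n_1$. Modify $\Phi$ on them, keeping it bounded, positive and Lipschitz continuous, so that the resulting function $\tilde\Phi$ produces the prescribed stepsizes. This is possible by the observation preceding Remark 3.4.

By (11), $\tilde\Phi=\Phi$ on $\mathbb B_\rho$. The sequence of Step 3 is now an initial piece of the orbit of $(\hat V,\tilde\Phi)$.

Let $\tilde E$ be the span of $E$, $u_0$, and the vectors $w_n,\hat Vw_n,\hat Vy_n$ for $n\le n_1$. Let $N_{\tilde E}$ be its normal cone operator, and let $\tilde U$ be the restriction of $(\hat V^{-1}+N_{\tilde E})^{-1}$ to $\tilde E$. By Lemma 2.1, $\tilde U$ is an admissible mapping of $\tilde E$ onto $\tilde E$, and

$$\hat Vx\in\tilde E\quad\Longrightarrow\quad\tilde U(P_{\tilde E}x)=\hat Vx .$$

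Hence the orbit is unchanged up to index $n_1$, which proves (b).

Applying the same implication to the point $(x',\varepsilon)$, with $x'$ from Proposition 4.2(a), gives

$$\|\tilde Ux-Ux\|\le\delta'+(\delta'+\varepsilon)/\kappa\quad\text{on }E\cap\mathbb B_\rho .$$

This is at most $\delta$ if $\varepsilon$ was chosen small enough. $\square$

We can now prove the main result.

**Theorem 4.4.** *Let $C\ne H$ be a separable, infinite-dimensional, closed affine subspace of $H$, and let $x_1\in C$. Let $\gamma,\sigma\in(0,1)$ and $s>0$, and let Assumption 3.1 hold with $\beta_n\equiv\beta$. Then there is an operator $A:C\to H$ such that:*

*(a) $A$ is monotone on $C$ and Lipschitz continuous on bounded subsets of $C$, and its component parallel to $C$ is globally Lipschitz continuous;*

*(b) SOL is empty, and Algorithm 3.2 never stops and always accepts $\eta_n=s$;*

*(c) every point of $C$ is the strong limit of a subsequence of $\{x_n\}$.*

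*Proof.* Translate so that $x_1=0$. Let $\{q_j\}$ be a sequence in which each element of a countable dense subset of $C$ occurs infinitely often. Start with $E_0:=\{0\}$, $U_0:=0$, $\Phi_0:=1$ and $\rho_0:=\delta_0:=1$.

At stage $j\ge1$, apply Proposition 4.3 to $(E_{j-1},U_{j-1},\Phi_{j-1})$ with $q_j$, $\rho_{j-1}$, $\delta_{j-1}$ and $n_0=j$. This gives $(E_j,U_j,\Phi_j)$ and an index $n_j\ge j$ with $\|w_{n_j}-q_j\|<\delta_{j-1}$.

By Remark 3.4, there are $\rho_j\ge\rho_{j-1}+1$ and $0<\delta_j\le\delta_{j-1}/2$ such that the same inequality holds for the orbit of every pair $(U,\Phi)$ with $U$ admissible on $C$ and

$$\|Ux-U_jx\|\le2\delta_j\ \text{ on }E_j\cap\mathbb B_{\rho_j},\qquad \Phi=\Phi_j\ \text{ on }\mathbb B_{\rho_j}. \tag{12}$$

The mappings $U_jP_{E_j}:C\to C$ are admissible, hence uniformly Lipschitz continuous. They converge at each point of the dense set $\bigcup_jE_j$. So they converge pointwise to an admissible $U:C\to C$.

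The functions $\Phi_j$ are eventually independent of $j$ on each ball. Their limit $\Phi$ is positive and Lipschitz continuous on bounded sets. Since $\sum_{l\ge j}\delta_l\le2\delta_j$, condition (12) holds for every $j$. Therefore the orbit of $(U,\Phi)$ satisfies $\|w_{n_j}-q_j\|\to0$, and every point of $C$ is a cluster point of it.

Define $A$ by (5). Then (a) holds. The orbit is unbounded, so $U$ has no zero by the boundedness argument in Lemma 3.5(a), which does not use that $\Phi$ is bounded. This proves (b). Finally, $x_n=w_n/(1-\alpha_n)$ and $\alpha_n\to0$ give (c). $\square$

**Remark 4.5.** The behaviour in Theorem 4.4 is caused by the method. For the same problem, the map $x\mapsto P_C(x-\kappa sAx)=x-\kappa Ux$ is firmly nonexpansive on $C$ and has no fixed point. By [2], the iterates of this projected gradient method tend to infinity from every starting point. $\Diamond$

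## 5 Limits of the Example

The iterates in Theorem 4.4 are unbounded. A routine truncation shows that this cannot be avoided.

**Proposition 5.1.** *Let $C$ be nonempty, closed and convex, and let $A$ be monotone and uniformly continuous on bounded subsets of $C$. Let $s\le1$, and let Assumption 3.1 hold. If Algorithm 3.2 generates a bounded infinite sequence, then ${\rm SOL}\ne\emptyset$.*

*Proof.* The operator $A$ is bounded on bounded subsets of $C$, and $\|\lambda_nAy_n\|\le\|w_n-y_n\|$. Hence the iterates and the results of all projections lie in some ball $\mathbb B_R$. The algorithm therefore generates the same sequence for VI$(A,C\cap\mathbb B_{R+1})$, which is solvable by Lemma 2.1(e).

By [12, Thm. 4.3], the sequence converges to a solution of that problem. This solution lies in the interior of $\mathbb B_{R+1}$, so it solves (1). $\square$

For the class of operators in Theorem 4.4(a), the dichotomy holds in finite dimensions, even with variable $\beta_n$.

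**Theorem 5.2.** *Let $C$ be a finite-dimensional affine subspace. Let $A:C\to H$ be continuous and monotone, with a globally Lipschitz component parallel to $C$. If Assumption 3.1 holds and ${\rm SOL}=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof.* Again let $x_1=0$, and let $L>0$ be a Lipschitz constant of $B:=P_CA$. Then $r=B$ has no zero. The test in (S.2) holds whenever $\eta L\le\frac12$, so $\eta_n\ge\eta_0:=\min\{s,\gamma/(2L)\}$. Put

$$t_n:=\beta_n\lambda_n,\qquad g_n:=\langle By_n,w_n-y_n\rangle\ge\tfrac{\sigma\eta_0}2\|Bw_n\|^2 .$$

We have $x_{n+1}=w_n-t_nBy_n$, $t_n\le2s/\sigma$ and $t_n\|By_n\|^2\le g_n$. Hence, for all $p\in C$,

$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-t_n\big(2\langle By_n,y_n-p\rangle+g_n\big). \tag{13}$$

*Step 1: A cone.* Let

$$\mathcal K:=\{d\in C:\langle By,d\rangle\le0\ \text{ for all }y\in C\},$$

and put $P(x):=\|P_{\mathcal K}x\|$ and $D(x):=\operatorname{dist}(x,\mathcal K)$. Both functions are positively homogeneous, and $P(x)=\max\{\langle x,d\rangle:d\in\mathcal K\cap\mathbb B_1\}$. Thus

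$$P(x_{n+1})\ge P(w_n)=(1-\alpha_n)P(x_n). \tag{14}$$

With $e_n:=2\langle By_n,y_n\rangle+g_n$, inequality (13) for $p=P_{\mathcal K}w_n$ gives

$$D(x_{n+1})^2\le D(w_n)^2-t_ne_n .$$

By monotonicity,

$$e_n\ge-2\|B0\|\big(\|w_n\|+s\|Bw_n\|\big)+\tfrac{\sigma\eta_0}2\|Bw_n\|^2 .$$

So there is a constant $K$ such that $e_n\ge-K(1+\|w_n\|)$, and such that $e_n<0$ implies $\|Bw_n\|^2\le K(1+\|w_n\|)$.

*Step 2: There is $R_0\ge0$ such that $e_n<0$ implies $D(w_n)\le P(w_n)+R_0$.* Otherwise, along a subsequence, $e_n<0$, $\|w_n\|\to\infty$, and $w_n/\|w_n\|$ converges to a unit vector $d$ with $D(d)\ge P(d)$. In particular, $d\notin\mathcal K$.

Along this subsequence, $\|By_n\|$ and $\|y_n-w_n\|$ are $O(\|w_n\|^{1/2})$, and $\langle By_n,y_n\rangle<0$. For each $y\in C$, we therefore have

$$\langle By,y_n-y\rangle\le\langle By_n,y_n-y\rangle\le-\langle By_n,y\rangle=o(\|w_n\|).$$

Dividing by $\|w_n\|$ gives $d\in\mathcal K$, a contradiction.

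*Step 3: There is $R_1\ge0$ such that $D(x_n)\le2P(x_n)+R_1$ for all $n$.* This inequality holds for $x_1=0$ and passes from $x_n$ to $w_n$. If $e_n\ge0$, it passes to $x_{n+1}$ by Step 1. If $e_n<0$, then Steps 1 and 2 give

$$D(x_{n+1})^2\le(P(w_n)+R_0)^2+\tfrac{2sK}\sigma\big(1+2P(w_n)+R_0\big)\le(2P(w_n)+R_1)^2,$$

provided that $R_1$ is large enough. Together with (14), this completes the induction.

*Step 4: Conclusion.* Suppose that $\|x_n\|\le\rho$ for infinitely many $n$. For each large such $n$, choose $m<n$ with

$$\tfrac14\le\sum_{l=m}^{n-1}\alpha_l\le\tfrac12 .$$

Then $m\to\infty$ as $n\to\infty$. By (14) and Step 3, we have $P(x_l)\le2\rho$ and $\|x_l\|\le6\rho+R_1$ for $m\le l\le n$. Hence the corresponding points $w_l,y_l$ lie in a ball $\mathbb B_R$ that is independent of $n$.

By compactness, $\lambda_lg_l=g_l^2/\|Ay_l\|^2\ge c>0$ for these indices. Let $p$ solve VI$(A,C\cap\mathbb B_R)$. Then $\langle By_l,y_l-p\rangle\ge0$, and summing (13) gives

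$$c\sum_{l=m}^{n-1}\beta_l\le\|x_m-p\|^2+\|p\|^2\sum_{l=m}^{n-1}\alpha_l .$$

The right-hand side is bounded. The left-hand side tends to infinity because $\alpha_l/\beta_l\to0$. This contradiction completes the proof. $\square$

## 6 Final Remarks

Consider a proper, separable, closed affine feasible set, a constant relaxation parameter, and operators as in Theorem 4.4(a). Theorems 4.4 and 5.2 show that Algorithm 3.2 tends to infinity on every unsolvable problem of this kind if and only if the feasible set is finite-dimensional. In the infinite-dimensional case, its iterates can be dense.

The example uses a normal component that is not claimed to be globally Lipschitz continuous. Like [12], it requires the operator to be defined and monotone only on $C$. We do not know whether dense orbits can occur for $C=H$ or for a globally Lipschitz operator. We also leave open whether Theorem 5.2 extends to all continuous monotone operators on arbitrary closed convex sets in finite dimensions.
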